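# A Short Proof of Duality for Quadratic Programs in Paired Spaces

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theorem for convex quadratic programs in finite dimensions is due to W. S. Dorn [6]. A. Murakami [9] extended it to paired spaces, under the assumption that a certain cone is closed. Following Dorn, he shows that an optimal point also solves a linearized program, and he then quotes the linear duality theorem of K. S. Kretschmer [7]. Later treatments of such closedness conditions use value functions (A. Shapiro [12]), separation of points just beyond the optimal value (A. Barvinok [2]; see the account in [1, § 4]), or conjugate functions ([3], [5]).

In § 2 we prove Murakami's main result [9, Theorem 1] and its converse [9, Theorem 2] under their original hypotheses. The point is that every element of the dual of Murakami's cone gives a feasible direction at the optimal point. Differentiating in that direction and applying the bipolar theorem produces the dual solution. No auxiliary program or linear duality theorem is needed.

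In § 3 we turn to the application to continuous programs [9, Theorem 3]. That statement is false as printed, and we give an example with a duality gap. We prove its conclusion, with constraints read almost everywhere, whenever the primal minimum is attained. The minimum is attained if the matrix of the quadratic term has non-negative entries or is uniformly positive definite.

Let $(X,Y)$ and $(Z,W)$ be two pairs of real linear spaces in duality. All pairings are written $\langle\ ,\ \rangle$, products are paired by summing over the factors, and each space carries its weak topology. The data are

- closed convex cones $P\subset X$ and $Q\subset Z$, and points $y_0\in Y$ and $z_0\in Z$;
- a continuous linear map $A:X\to Z$, with adjoint $A^*:W\to Y$;
- a linear map $M:X\to Y$ with $\langle x,Mu\rangle=\langle u,Mx\rangle$ and $\langle x,Mx\rangle\ge0$ for all $x,u\in X$.

For a cone $C$, let $C^+$ be the set of elements of the paired space that are non-negative on $C$. It is a convex cone. The primal and dual programs are

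$$\text{Minimize } f(x)=\langle x,Mx\rangle+\langle x,y_0\rangle\quad\text{subject to } x\in P,\ \ Ax-z_0\in Q;$$

$$\text{Maximize } g(u,w)=-\langle u,Mu\rangle+\langle z_0,w\rangle\quad\text{subject to } w\in Q^+,\ \ y_0-A^*w+2Mu\in P^+.$$

For feasible $x$ and $(u,w)$, expansion gives

$$f(x)-g(u,w)=\langle x-u,M(x-u)\rangle+\langle x,\,y_0-A^*w+2Mu\rangle+\langle Ax-z_0,w\rangle\ge0.\tag{1}$$

So feasible points with $f(x)\le g(u,w)$ are both optimal and have the same value.

## § 2. The duality theorem and its converse

The only result quoted in this section is the following form of the Hahn–Banach theorem [11, IV.1.5].

**Bipolar theorem.** *If $C$ is a non-empty weakly closed convex cone in one of two paired real spaces, then $C^{++}=C$.*

**Theorem 1** (Murakami). *Assume that the convex cone*

$$G=\{(A^*w+y,\ r-\langle z_0,w\rangle):\ y\in P^+,\ w\in Q^+,\ r\ge0\}$$

*is weakly closed in $Y\times\mathbb R$. If $x_0$ solves the primal program, then for some $w_0$ the pair $(x_0,w_0)$ solves the dual program, and $f(x_0)=g(x_0,w_0)$.*

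**Proof.** Pairing $(x,t)\in X\times\mathbb R$ with an element of $G$ gives $\langle x,y\rangle+\langle Ax-tz_0,w\rangle+tr$. Since $P^{++}=P$ and $Q^{++}=Q$, a point $x$ is therefore feasible exactly when $(x,1)\in G^+$.

Take any $(x,t)\in G^+$ and put $d=x-tx_0$. For small $\varepsilon>0$,

$$(x_0+\varepsilon d,\ 1)=(1-\varepsilon t)(x_0,1)+\varepsilon(x,t)\in G^+,\tag{2}$$

so $x_0+\varepsilon d$ is feasible. With $p=y_0+2Mx_0$, we get

$$0\le f(x_0+\varepsilon d)-f(x_0)=\varepsilon\langle d,p\rangle+\varepsilon^2\langle d,Md\rangle .$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\langle x,p\rangle-t\langle x_0,p\rangle\ge0$. Hence

$$(p,\,-\langle x_0,p\rangle)\in G^{++}=G.$$

By the definition of $G$, some $w_0\in Q^+$ satisfies $p-A^*w_0\in P^+$ and $\langle x_0,p\rangle\le\langle z_0,w_0\rangle$. The first relation says that $(x_0,w_0)$ is dual feasible, and the second that $f(x_0)\le g(x_0,w_0)$. Now apply (1). ∎

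**Remark.** The use of the gradient $p$ goes back to Dorn. Adding a homogenizing variable and obtaining multipliers from bipolars are classical devices in the theory of Farkas' lemma; see for instance [4].

The saving comes from (2). The usual route proves a theorem for linear objectives that may have no minimizer. It treats $t>0$ by rescaling and $t=0$ by following a ray from a feasible point, as in [5, Lemma 5], and linearization is a further step. Here the minimizer is used from the start, and the one variation (2) replaces both cases and the linearized program.

The same variation proves the converse, with no need to form the dual of the dual.

**Theorem 2** (Murakami). *Assume that the convex cone*

$$G'=\{(2Mx,\ z-Ax,\ r+\langle x,y_0\rangle):\ x\in P,\ z\in Q,\ r\ge0\}$$

*is weakly closed in $Y\times Z\times\mathbb R$. If $(u_0,w_0)$ solves the dual program, then the primal program has a solution $\bar x$ with $M\bar x=Mu_0$ and $f(\bar x)=g(u_0,w_0)$.*

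This is the cone $G'$ of [9], with $x$ replaced by $-x$.

**Proof.** Pairing $(u,w,t)$ with an element of $G'$ gives $\langle x,\,ty_0-A^*w+2Mu\rangle+\langle z,w\rangle+tr$. So $(u,w)$ is dual feasible exactly when $(u,w,1)\in G'^+$.

Let $(u,w,t)\in G'^+$. As in (2), the point $(u_0,w_0)+\varepsilon(u-tu_0,\,w-tw_0)$ is dual feasible for small $\varepsilon>0$. Differentiating $-g$ at $\varepsilon=0$ gives

$$2\langle u-tu_0,Mu_0\rangle-\langle z_0,w-tw_0\rangle\ge0 .$$

Hence $(2Mu_0,\ -z_0,\ \langle z_0,w_0\rangle-2\langle u_0,Mu_0\rangle)\in G'^{++}=G'$. That is, some $\bar x\in P$ satisfies

$$M\bar x=Mu_0,\qquad A\bar x-z_0\in Q,\qquad \langle\bar x,y_0\rangle\le\langle z_0,w_0\rangle-2\langle u_0,Mu_0\rangle .$$

By symmetry, $\langle\bar x,M\bar x\rangle=\langle\bar x,Mu_0\rangle=\langle u_0,M\bar x\rangle=\langle u_0,Mu_0\rangle$. Thus $f(\bar x)\le g(u_0,w_0)$, and (1) applies. ∎

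## § 3. Continuous quadratic programs

Let $0<T<\infty$. We are given $n\times m$ matrices $B(t)=(b_{ij}(t))$ and $K(t,s)$, a symmetric positive semidefinite $n\times n$ matrix $D(t)$, an $n$-vector $c(t)$ and an $m$-vector $a(t)$, for $s,t\in[0,T]$. All entries are measurable and bounded in absolute value by a constant $\gamma>0$. As in [9], we assume:

(N. 1) $c\ge0$ *and* $K\ge0$.

(N. 2) *For some $\beta>0$, every non-zero entry of every $B(t)$ is at least $\beta$, and no column of any $B(t)$ vanishes.*

Inequalities are componentwise, and $|\xi|=\sum|\xi_i|$. Constraints are required to hold almost everywhere; the final remark treats the other reading.

Take $X=Y=L^2([0,T];\mathbb R^n)$ and $Z=W=L^2([0,T];\mathbb R^m)$, with the non-negative cones $P=P^+$ and $Q=Q^+$. Put $y_0=c$, $z_0=a$, $Mx=Dx$ and

$$Ax(t)=x(t)B(t)-\int_t^Tx(s)K(s,t)\,ds,\qquad A^*w(t)=B(t)w(t)-\int_0^tK(t,s)w(s)\,ds .$$

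Let $S_1$ and $S_1'$ be the primal and dual feasible sets, and let $S$ and $S'$ consist of their bounded elements.

Theorem 3 of [9] asserts that there are always $x_0\in S$ and $w_0$ with $(x_0,w_0)\in S'$ and

$$f(x_0)=\inf_Sf=\sup_{S'}g=g(x_0,w_0).\tag{3}$$

Its corollary asserts that $\sup_{S'}g=\sup_{S_1'}g$. The following example refutes both.

**Example.** Let $T=1$, $n=2$, $m=1$, $a=1$, $c=0$ and

$$B=\begin{pmatrix}1\\0\end{pmatrix},\qquad K=\begin{pmatrix}0\\1\end{pmatrix},\qquad D(t)=\begin{pmatrix}1&-\frac32t\\-\frac32t&\frac94t^2\end{pmatrix}.$$

Then $\xi D(t)\xi=(\xi_1-\frac32t\xi_2)^2$, and all the hypotheses hold. With $v=u_1-\frac32tu_2$, the dual objective is $g=\int_0^1(w-v^2)\,dt$ and the dual constraints are

$$0\le w(t)\le2v(t),\qquad 3t\,v(t)\le\int_0^tw(s)\,ds .$$

If $w$ is bounded, these give $\frac32t\,w(t)\le t\|w\|_\infty$, so $w=0$ almost everywhere. Hence $\sup_{S'}g=0$.

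On the other hand, $w=t^{-1/3}$ and $u=(\frac12t^{-1/3},0)$ are square integrable and satisfy the constraints. They give $g=\frac32-\frac34=\frac34$. By (1),

$$\inf_Sf\ \ge\ \sup_{S_1'}g\ \ge\ \tfrac34\ >\ 0=\sup_{S'}g .$$

The step that fails in [9] is the assumption that a minimizing sequence and its limit may be taken bounded. Part (a) below shows that the existence of a bounded minimizer is exactly what is missing.

**Theorem 3.** *Assume* (N. 1) *and* (N. 2).

(a) *If $x_0$ minimizes $f$ on $S$, then there is a $w_0$ such that $(x_0,w_0)\in S'$ and* (3) *holds.*

(b) *Such an $x_0$ exists if* (i) *all entries of $D$ are non-negative, or* (ii) *there is a $\delta>0$ with $\xi D(t)\xi\ge\delta|\xi|^2$ for all $t$ and $\xi$.*

The Gronwall estimate and the truncation below come from the linear theory of N. Levinson [8]. For the closedness of $G$ and the passage from $S$ to $S_1$, Murakami refers to [10]; we include proofs.

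**Proof.** *A bound for $w$.* Let $w\in Q$, $q\in Y$ and $A^*w\le q$. For each $t$ and $j$, a row $i$ with $b_{ij}(t)\ge\beta$ gives $\beta w_j(t)\le|q(t)|+\gamma\int_0^t|w|$. Summing over $j$ and applying Gronwall's inequality to $\int_0^t|w|$, we find

$$|w(t)|\le C\Big(|q(t)|+\int_0^T|q|\Big),\tag{4}$$

where $C$ depends only on $m,\beta,\gamma,T$.

*The cone $G$ is closed.* Since $G$ is convex, it suffices to consider norm limits. Suppose that $(q_k,\sigma_k)\in G$ converges to $(q,\sigma)$. Choose $w_k\in Q$ with $A^*w_k\le q_k$ and $\sigma_k+\langle a,w_k\rangle\ge0$. By (4), the $w_k$ are bounded in $L^2$. A weak limit $w$ of a subsequence satisfies $w\in Q$, $A^*w\le q$ and $\sigma+\langle a,w\rangle\ge0$. Thus $(q,\sigma)\in G$.

*Truncation.* Let $x\in S_1$, let $\rho\ge0$ be a bounded measurable function, and let $x^\rho$ have components $\min(x_i,\rho)$. Then $x^\rho\in S$, provided that

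$$\beta\rho(t)\ge\gamma+\gamma\int_t^T|x^\rho|.\tag{5}$$

Indeed, fix $t$ and $j$. If $x_i(t)>\rho(t)$ for some $i$ with $b_{ij}(t)\ne0$, then $(x^\rho B)_j(t)\ge\beta\rho(t)$, and (5) gives the $j$-th constraint. Otherwise truncation leaves $(xB)_j(t)$ unchanged and does not increase the integral in $Ax$.

Condition (5) holds when $\rho$ is a sufficiently large constant. It also holds, for every $x\in S_1$, with

$$\rho_*(t)=(\gamma/\beta)\,e^{n\gamma(T-t)/\beta},$$

because $\beta\rho_*(t)=\gamma+n\gamma\int_t^T\rho_*$. This identity also shows that $(\rho_*,\dots,\rho_*)\in S$, so $S\ne\emptyset$.

(a) Truncation by large constants shows that $S$ is norm dense in $S_1$. Since $f$ is norm continuous, $x_0$ minimizes $f$ on $S_1$. Theorem 1 supplies $w_0$, and (4) with $q=c+2Dx_0$ shows that $w_0$ is bounded. Now (3) follows from (1).

(b) Being convex and norm continuous, $f$ attains its minimum on every non-empty bounded closed convex subset of $L^2$.

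In case (i), $f(x^{\rho_*})\le f(x)$ for all $x\in S_1$. So a minimizer of $f$ on $\{x\in S_1:\ x_i\le\rho_*\text{ for all }i\}$ is the required $x_0$.

In case (ii), the sublevel sets of $f$ are bounded, so $f$ has a minimizer $x_0$ on $S_1$. Take $w_0$ from Theorem 1. The last two terms of (1) vanish for $x=u=x_0$ and $w=w_0$, so their non-negative integrands vanish almost everywhere. Therefore

$$2\delta|x_0(t)|^2\le x_0\Big(c+2Dx_0+\int_0^tKw_0\,ds\Big)=x_0Bw_0=\Big(a+\int_t^Tx_0K\,ds\Big)w_0 .$$

The last bracket is a bounded function of $t$. By (4) with $q=c+2Dx_0$, the right side is at most $C'(1+|x_0(t)|)$, with $C'$ independent of $t$. Hence $x_0$ is bounded and lies in $S$. ∎

**Remark.** Suppose that the constraints of $S$ and $S'$ are defined and required at every $t$. The Example still applies, since these sets can only shrink and $(0,0)$ remains in $S'$.

In cases (i) and (ii), conclusion (3) also remains true. Choose $k$ with $\beta k\ge\gamma+\gamma\int_0^T|x_0|$. On the exceptional null set put $w_0(t)=0$, and let $x_0(t)$ minimize $\xi D(t)\xi$ over $\xi\ge(k,\dots,k)$, taking $(k,\dots,k)$ itself in case (i). These vectors are bounded uniformly in $t$ and satisfy $D(t)x_0(t)\ge0$. No integral changes, and all constraints now hold everywhere.

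## References

[1] T. Ajayi, A. Gupte, A. Khademi and A. J. Schaefer: On strong duality, theorems of the alternative, and projections in conic optimization, arXiv:2009.06550.

[2] A. Barvinok: A Course in Convexity, Amer. Math. Soc., 2002.

[3] R. I. Boţ, S.-M. Grad and G. Wanka: On strong and total Lagrange duality for convex optimization problems, J. Math. Anal. Appl., 337 (2008), 1315–1325.

[4] B. D. Craven and J. J. Koliha: Generalizations of Farkas' theorem, SIAM J. Math. Anal., 8 (1977), 983–997.

[5] N. Dinh, M. A. Goberna and M. Volle: Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226.

[6] W. S. Dorn: Duality in quadratic programming, Quart. Appl. Math., 18 (1960), 155–162.

[7] K. S. Kretschmer: Programmes in paired spaces, Canad. J. Math., 13 (1961), 221–238.

[8] N. Levinson: A class of continuous linear programming problems, J. Math. Anal. Appl., 16 (1966), 73–83.

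[9] A. Murakami: Quadratic programmings in paired spaces, received January 10, 1972.

[10] A. Murakami and M. Yamasaki: Duality theorems for continuous linear programming problems, J. Sci. Hiroshima Univ. Ser. A-I Math., 33 (1969), 213–221.

[11] H. H. Schaefer: Topological Vector Spaces, Springer, 1971.

[12] A. Shapiro: On duality theory of conic linear problems, in Semi-Infinite Programming (Alicante, 1999), Kluwer, 2001, 135–165.
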